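\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\dist}{\operatorname{dist}}

\title{Connectivity and the Conditioning of Camera Location Estimation
at Random Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generic locations $\bt_1,\ldots,\bt_n\in\R^3$ are determined, up to translation and signed scale, by the lines along the edges of a parallel rigid graph $G$. Their sensitivity to noise is governed by the first nontrivial eigenvalue $\lambda(G)$ of the Laplacian of these lines. This eigenvalue enters both the stability theorem and the randomized rigidity test of \"Ozye\c{s}il, Singer and Basri. We ask how small it can be when $G$ is well connected and the locations are random.

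Suppose that the locations are independent points of the unit ball with polynomially bounded densities. We prove that, with high probability, every $k$-connected graph with $k\ge5$ satisfies $\lambda(G)\ge\exp(-C\log^2n/\log k)$, even if it is chosen after the locations are seen. For uniform locations and $5\le k\le n^{1/8}$, this is sharp up to the constant $C$. The number five is also sharp. Every $4$-connected graph is parallel rigid, but for uniform locations there is, with high probability, a $4$-connected graph (depending on the locations) with $\lambda(G)\le\exp(-cn\log n)$. Lastly, we give a fixed sequence of rigid graphs on which the randomized test, run with Gaussian samples, fails at every inverse polynomial tolerance.
\end{abstract}

\section{Introduction}
In structure from motion and in bearing-based network localization, one has to recover $n$ positions from the lines that join some pairs of them. Whether exact lines determine generic positions depends only on the graph $G=(V,E)$ of measured pairs, and parallel rigidity theory answers this question completely~\cite{Wh,AF}. Measured lines are noisy, so one also needs to know how strongly they determine the positions.

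Let $\bt_i\in\R^3$, $i\in V$, be distinct locations, and let $Q_{ij}$ be the orthogonal projection onto $(\bt_i-\bt_j)^\perp$. The Laplacian $L^0(G)$ of the lines is defined by
\[
\bq^TL^0(G)\bq=\sum_{ij\in E}\|Q_{ij}(\bq_i-\bq_j)\|^2,\qquad \bq\in(\R^3)^V .
\]
It vanishes on the four-dimensional space $\mathcal T$ of \emph{trivial motions} $\bq_i=s\bt_i+\mathbf b$. Our subject is its fifth smallest eigenvalue,
\begin{equation}\label{eq:lambda}
\lambda(G)=\min_{\bq\notin\mathcal T}\ \frac{\bq^TL^0(G)\bq}{\dist(\bq,\mathcal T)^2}.
\end{equation}

\"Ozye\c{s}il, Singer and Basri~\cite{OSB} rely on this number twice. Their error bound for the semidefinite relaxation (SDR) of the location problem has $\lambda(G)$ in the denominator. Their rigidity test draws random locations and compares $\lambda(G)$ with a numerical tolerance. Rigidity guarantees only that $\lambda(G)$ is nonzero. We therefore ask: \emph{once degenerate positions are excluded by making the locations random, how much connectivity forces $\lambda(G)$ to be reasonably large?} We find that uniqueness needs connectivity four, while a subexponential bound on $1/\lambda(G)$, valid for all graphs at once, needs connectivity five.

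\medskip\noindent{\bf Connectivity and Quantitative Rigidity:}
Lov\'asz and Yemini~\cite{LY} proved that $6$-connected graphs are generically rigid in the plane. Garamv\"olgyi, Jord\'an and Kir\'aly~\cite{GJK} extended this to all count matroids, a class that includes the matroid of parallel rigidity. Vill\'anyi~\cite{Vi} proved the analogue for distance constraints in every dimension. These are statements about rank, and they do not estimate an eigenvalue.

For distance constraints, Jord\'an and Tanigawa~\cite{JT} introduced the $d$-dimensional algebraic connectivity, for which lower bounds were proved in~\cite{LNPR,KLM}. That quantity is a supremum over all placements of the graph, so it does not control the eigenvalue at given locations. Recovery guarantees at random locations are known for particular random graphs: geometric graphs in the case of distances~\cite{JM}, and Erd\H{o}s--R\'enyi graphs in the case of directions~\cite{HLV,LSZ}. On the negative side, Kane and Lubensky~\cite{KL} showed that mechanical lattices with just enough constraints can carry exponentially localized modes. Our $4$-connected example uses this mechanism. We know of no earlier subexponential bound on $1/\lambda(G)$ at random locations that holds for all graphs of some constant connectivity.

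\medskip\noindent{\bf Main Contributions and Broader Context:}
In (i)--(iii) the locations are independent points of the unit ball with densities at most $n^a$, for a fixed $a\ge0$. All statements hold with high probability.
\begin{enumerate}
\item[(i)] Every $k$-connected graph with $k\ge5$ has $\lambda(G)\ge\exp(-C\log^2n/\log k)$ (Theorem~\ref{thm:main}). There is no assumption on degrees, expansion or triangles. The graph may depend on the locations, as real measurement graphs do.
\item[(ii)] For uniform locations, the exponent has the right order whenever $5\le k\le n^{1/8}$. For $k=4$ the eigenvalue can be as small as $\exp(-cn\log n)$, which is the worst possible order for bounded degrees (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:bounded}). These examples depend on the locations.
\item[(iii)] On all $5$-connected graphs, the SDR of~\cite{OSB} amplifies noise by at most a quasi-polynomial factor. The factor is polynomial if the connectivity is $n^{\Omega(1)}$ (Corollary~\ref{cor:sdr}).
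\item[(iv)] Ill-conditioning also occurs when the graph is fixed in advance. A rigid strip of pentagons with Gaussian locations has $\lambda(G)\le\exp(-n^{1/2-o(1)})$ (Proposition~\ref{prop:strip}).
\end{enumerate}

To prove (i), we sort the vertices by how strongly a near-null vector strains them, and find two consecutive scales with comparable numbers of strained vertices. At that scale, many strained vertices can be deleted while the vector remains determined on the rest. A determinant estimate then confines the vector to a short list that does not depend on the deleted locations. Each entry of the list forces every deleted location into a thin slab, which is too unlikely.

Comparing a net with small ball probabilities is standard for rectangular random matrices~\cite{RV}, and the use of a determinant to limit small singular values follows L\"uck~\cite{Lu}. The difficulties here are that the rows are dependent and that the estimate must hold for all graphs at once, including those of unbounded degree.

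\medskip\noindent{\bf Organization of the Paper:}
The results are stated in \S\ref{sec:results}. The lower bound is proved in \S\ref{sec:proof}, using two lemmas whose proofs are in the appendices. The examples are in \S\ref{sec:examples}, and \S\ref{sec:conclusion} lists open questions.

\medskip\noindent{\bf Notation:}
Norms are Euclidean, $[n]=\{1,\ldots,n\}$, and connectivity means vertex connectivity. We write $N(Y)$ for the set of vertices outside $Y$ that have a neighbor in $Y$. The letters $c,C$ denote positive constants that may change from line to line. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\section{Rigidity and Conditioning}\label{sec:results}

\subsection{Parallel Rigidity}
A graph with at least two vertices is called \emph{rigid} if $\lambda(G)>0$ at generic locations in $\R^3$. Let $2E$ contain two copies of each edge. A subset of $2E$ is \emph{sparse} if every vertex set $Y$ with $|Y|\ge2$ spans at most $3|Y|-4$ of its members. The sparse sets are the independent sets of a matroid (see~\cite{Wh} or~\cite[\S2.2]{GJK}). Let $\rk(G)$ be its rank, and put $\df(G)=3|V|-4-\rk(G)\ge0$.

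\begin{theorem}[Whiteley~\cite{Wh}; see also {\cite[\S2.1]{OSB}}]
A graph $G$ is rigid if and only if $\df(G)=0$.
\end{theorem}

In particular, a rigid graph has a spanning rigid subgraph with at most $3|V|$ edges.

Fix a maximal sparse subset of $2E$. A set $Y$ with $|Y|\ge2$ is \emph{tight} if it spans exactly $3|Y|-4$ of the chosen copies, and a maximal tight set is a \emph{block}. Two tight sets with two common vertices have a tight union, so distinct blocks share at most one vertex. Every edge lies in a block: either both of its copies were chosen, or maximality puts it inside a tight set. Hence each block induces a rigid subgraph, and
\begin{equation}\label{eq:rank}
\rk(G)=\sum_{\text{blocks }W}(3|W|-4).
\end{equation}
A vertex is \emph{private} if it lies in exactly one block, and \emph{shared} if it lies in more. A block is \emph{loose} if it has a private vertex and at most three shared vertices. The next lemma is the counting argument of Lov\'asz and Yemini~\cite{LY}, applied to $2E$.

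\begin{lemma}\label{lem:count}
If $G$ has minimum degree at least $4$ and has $b$ loose blocks, then $\df(G)\le4(b-1)$. In particular, every $4$-connected graph is rigid.
\end{lemma}
\begin{proof}
Let $\sigma(W)$ be the number of shared vertices of $W$. Let each loose block give weight $3$ to each of its shared vertices. Every other block has $\sigma(W)\ge2$, and gives $3-4/\sigma(W)\ge1$ to each of its shared vertices. Give weight $3$ to every private vertex. By~\eqref{eq:rank}, the total weight is $\rk(G)+4b$.

Every shared vertex $v$ receives at least $3$. This is clear if $v$ lies in a loose block, in three blocks, or in a block with $\sigma\ge4$. Otherwise $v$ lies in exactly two blocks, each with at most three vertices, all shared. Since $v$ has degree at least $4$, both blocks have three vertices, and $v$ receives $10/3$. Thus $\rk(G)+4b\ge3|V|$, as claimed.

It follows that $b\ge1$. In a $4$-connected graph a loose block must be all of $V$, so the graph is rigid.
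\end{proof}

Connectivity three is not enough. Replacing each vertex of the triangular prism by a triangle gives a $3$-connected graph on $18$ vertices with rank at most $6\cdot5+9\cdot2<50$. Adding vertices adjacent to all of one triangle gives examples of every larger order.

\subsection{Bounds on the Eigenvalue}
\noindent{\bf Location Model:} Fix $a\ge0$. The points $\bt_1,\ldots,\bt_n$ are independent, lie in the unit ball of $\R^3$, and each has a density bounded by $n^a$.

\smallskip
The model includes uniform points. It also includes arbitrary points perturbed uniformly in balls of radius $n^{-O(1)}$, as in smoothed analysis~\cite{ST}. Since $L^0$ is scale invariant, standard Gaussian points are covered by conditioning on $\|\bt_i\|\le n$ and rescaling. By a union bound, with probability $1-O(1/n)$,
\begin{equation}\label{eq:sep}
\|\bt_i-\bt_j\|\ge\rho:=n^{-a-1}\qquad\text{for all }i\ne j .
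\end{equation}

\begin{theorem}[Conditioning of $5$-Connected Graphs]\label{thm:main}
In the location model, there is $C=C(a)$ such that the following holds with probability $1-O(1/n)$. For every $k\ge5$ and every $k$-connected graph $G$ on $[n]$,
\[
\lambda(G)\ge\exp\Big(-C\,\frac{\log^2n}{\log k}\Big).
\]
\end{theorem}
\noindent\emph{Proof.} See \S\ref{sec:proof}.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let the locations be independent and uniform in the unit ball. There is an absolute constant $c>0$ such that, with high probability, the following graphs on $[n]$ exist.
\begin{enumerate}
\item[(a)] For each $5\le k\le n^{1/8}$, a $k$-connected graph of maximum degree at most $2k+1$ with $\lambda(G)\le\exp(-c\log^2n/\log k)$.
\item[(b)] A $4$-connected graph of maximum degree at most $8$ with $\lambda(G)\le\exp(-cn\log n)$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See \S\ref{sec:tree} and \S\ref{sec:ring}.

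\subsection{Stability of Location Estimates}
Suppose that each measured line is spanned by a unit vector within $\epsilon$ of the true unit direction. Let $\bt^0\in\R^{3n}$ be the true configuration, centered and scaled to unit norm. Let $\hat\bt$ be the leading eigenvector of a solution of the SDR of~\cite{OSB}. If $\lambda(G)>0$, the location stability result of~\cite[\S2.3]{OSB} states that
\begin{equation}\label{eq:osb}
\min_{s\in\R}\|s\hat\bt-\bt^0\|\le\epsilon\,\frac{3\pi(n-1)}2\Big(\alpha_1+\sqrt{\alpha_1^2+2\alpha_2}\Big),
\end{equation}
where
\[
\alpha_1=\frac{\sqrt2\,|E|}{\lambda(G)},\qquad
\alpha_2=\Big(\frac{\sqrt3\,\kappa\|L_G\|_F}{|E|}+1\Big)\frac{\lambda_{\max}(L_G)}{\lambda(G)} .
\]
Here $L_G$ is the ordinary graph Laplacian, and $1/\kappa$ is the smallest squared edge length of $\bt^0$.

\begin{corollary}[Stability of the SDR]\label{cor:sdr}
In the location model, with probability $1-O(1/n)$, the following holds for all $k\ge5$, all $k$-connected graphs on $[n]$, all $\epsilon$, and all measurements with error at most $\epsilon$:
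\[
\min_{s\in\R}\|s\hat\bt-\bt^0\|\le\epsilon\exp\big(C(a)\log^2n/\log k\big).
\]
\end{corollary}
\begin{proof}
By~\eqref{eq:sep} we have $\kappa\le n/\rho^2$, so the right side of~\eqref{eq:osb} is at most $\epsilon n^C(1+1/\lambda(G))$. Apply Theorem~\ref{thm:main} and use $k<n$.
\end{proof}

\begin{remark}
A small eigenvalue is an obstacle for every estimator. Assume~\eqref{eq:sep}, let $\bq\perp\mathcal T$ be a unit minimizer in~\eqref{eq:lambda}, and put $\bt'=\bt+\rho\bq/4$. On each edge, the sine of the angle between the lines of $\bt$ and $\bt'$ is at most $\sqrt{\lambda(G)}/2$. Yet $\bt'$ is at distance at least $\rho/4$ from every translated and rescaled copy of $\bt$. For the graph in Theorem~\ref{thm:sharp}(b), noise of size $\exp(-cn\log n)$ can therefore hide a change of inverse polynomial size.
\end{remark}

\section{Conditioning of $5$-Connected Graphs}\label{sec:proof}

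\subsection{Pinned Systems and Removable Vertices}
The proof uses one analytic and one combinatorial lemma.

Let $X\subseteq[n]$ be nonempty, and let $F$ be a set of edges that all meet $X$. The vertices of $X$ are called \emph{free}, and the other endpoints are called \emph{pins}. Let $M_{X,F}$ be the matrix of the map
\[
(\bq_i)_{i\in X}\longmapsto\big(Q_{ij}(\bq_i-\bq_j)\big)_{ij\in F},\qquad\text{where }\bq_j=\mathbf0\text{ for }j\notin X .
\]
We call $(X,F)$ a \emph{$B$-pinned system} if every free vertex has degree at most $B$ and $M_{X,F}$ is injective at generic locations. The pins may have any degree. All singular values of $M_{X,F}$ are then at most $\sqrt{2B}$.

\begin{lemma}[Determinant Bound]\label{lem:det}
In the location model, for every $B$ there is $C=C(a,B)$ such that, with probability $1-O(1/n)$, every $B$-pinned system satisfies
\begin{equation}\label{eq:det}
\det\big(M_{X,F}^TM_{X,F}\big)\ge n^{-C|X|}.
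\end{equation}
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:det}.

\begin{corollary}\label{cor:bounded}
On the event of Lemma~\ref{lem:det}, every rigid graph $F$ on $f$ of the $n$ vertices, with maximum degree at most $B$, satisfies $\lambda(F)\ge n^{-C(a,B)f}$.
\end{corollary}
\begin{proof}
Let $\bq^TL^0(F)\bq=e^2$ with $e\ge0$, and fix an edge $ij$. After subtracting a trivial motion, we have $\bq_j=\mathbf0$ and $\|\bq_i\|\le e$. This settles the case $f=2$. Otherwise, pinning $i$ and $j$ gives a $B$-pinned system whose matrix $M$ satisfies $\|M\bq_X\|\le(1+\sqrt B)e$. By~\eqref{eq:det} and the upper bound on the singular values, the least singular value of $M$ is at least $n^{-Cf}$. Hence $\|\bq\|\le n^{Cf}e$.
\end{proof}

\begin{lemma}[Removable Vertices]\label{lem:remove}
There are absolute constants $\beta,\delta\in(0,1/2)$ and $K\ge33$ with the following property. Let $H$ be a $5$-connected graph on $u>K$ vertices, and let $S$ be a set of at least $(1-\delta)u$ of its vertices. Suppose that each $v\in S$ has two distinct neighbors, called its \emph{witnesses}, such that no rigid subgraph with at most $K$ vertices contains $v$ and both witnesses. Then there is $R\subseteq S$ with $|R|\ge\beta u$ such that $H-R$ is rigid and no witness of a vertex of $R$ lies in $R$.
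\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:remove}.

\medskip
We now fix the constants. Choose an integer $g\ge1$, and then an integer $B\ge\max(K,2/\beta)$, so that
\begin{equation}\label{eq:constants}
\frac{(1-\delta)^g}{\delta}+(g+1)\Big((1-\delta)^g+\frac8B\Big)\le\frac\beta{16}.
\end{equation}
Let $\mathcal E$ be the event that~\eqref{eq:sep} holds and that all $B$-pinned systems satisfy~\eqref{eq:det}. Put $\theta=n^{-A}$, where $A=A(a)$ is large and is chosen last. In the rest of this section $C$ depends only on $a$, and in particular not on $A$. We write $x\lesssim y$ for $x\le n^Cy$.

\subsection{Strained Vertices}
Assume $\mathcal E$. Let $G$ be a $k$-connected graph on $[n]$ with $k\ge5$, and let $\bq\perp\mathcal T$ be a unit minimizer in~\eqref{eq:lambda}. For every pair $v\ne w$, adjacent or not, write
\[
\bq_v-\bq_w=s_{vw}(\bt_v-\bt_w)+\br_{vw},\qquad \br_{vw}=Q_{vw}(\bq_v-\bq_w).
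\]
We call $s_{vw}$ the \emph{stretch} and $\br_{vw}$ the \emph{residual} of the pair. The \emph{strain} at $v$ is the largest difference between the stretches of two edges of $G$ at $v$. Put
\[
U_0=\emptyset,\qquad U_j=\{v:\text{the strain at }v\text{ exceeds }\theta^j\}\quad(j\ge1).
\]
These sets increase with $j$. A level $j\ge1$ is \emph{admissible} if $\sqrt{\lambda(G)}\le\theta^j$. At such a level, all edges of $G$ have residuals of norm at most $\theta^j$. Our aim is to find a level of size $O(\log n/\log k)$ that is not admissible.

Let $H_j$ be the graph on $U_j$ obtained from $G[U_j]$ by making $N(Y)$ a clique for every component $Y$ of $G-U_j$.

\begin{lemma}\label{lem:torso}
For every admissible level $j$:
\begin{enumerate}
\item[(a)] $|U_j|\ge2$, and $H_j$ is complete or $k$-connected.
\item[(b)] Every edge $vw$ of $H_j$ has $\|\br_{vw}\|\lesssim\theta^j$.
\item[(c)] For every $v\in[n]$ there are distinct $i,i'\in U_j$ with $\|\bq_v-\bq_i-s_{ii'}(\bt_v-\bt_i)\|\lesssim\theta^j$.
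\item[(d)] Every $v\in U_{j-1}$ has two neighbors $w,w'$ in $H_j$, its \emph{witnesses} at level $j$, such that $|s_{vw}-s_{vw'}|\ge\theta^{j-1}/2$.
\item[(e)] No rigid subgraph of $H_j$ with at most $B$ vertices contains such a $v$ and both its witnesses.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y$ be a component of $G-U_j$. Since $Y$ is connected and its vertices have strain at most $\theta^j$, the stretches of all edges meeting $Y$ are within $n\theta^j$ of a number $s_Y$. Summing along paths, we find $\mathbf b_Y$ with
\begin{equation}\label{eq:body}
\|\bq_i-s_Y\bt_i-\mathbf b_Y\|\le3n^2\theta^j\qquad\text{for all }i\in Y\cup N(Y).
\end{equation}
By~\eqref{eq:sep}, every pair $v,w$ in $Y\cup N(Y)$ therefore satisfies
\begin{equation}\label{eq:pairs}
\|\br_{vw}\|\lesssim\theta^j,\qquad |s_{vw}-s_Y|\lesssim\theta^j .
\end{equation}

If $|U_j|\le1$, then $Y\cup N(Y)=[n]$, and~\eqref{eq:body} contradicts $\dist(\bq,\mathcal T)=1$. So $|U_j|\ge2$. Since $G$ has no cut vertex, $|N(Y)|\ge2$ for every $Y$. Any path of $G$ with ends in $U_j$ becomes a path of $H_j$ when its vertices outside $U_j$ are skipped. Hence $H_j$ has no separating set with fewer than $k$ vertices, which proves (a).

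Part (b) follows from~\eqref{eq:pairs}. For (c), take $i=v$ if $v\in U_j$, and take $i,i'\in N(Y)$ if $v\in Y$.

For (d), start with two edges of $G$ at $v$ whose stretches differ by more than $\theta^{j-1}$. If such an edge enters a component $Y$, replace it by an edge of $H_j$ from $v$ to another vertex of $N(Y)$. By~\eqref{eq:pairs}, this changes its stretch by at most $n^C\theta^j\le\theta^{j-1}/4$.

For (e), part (b) and Corollary~\ref{cor:bounded} show that, on such a subgraph, $\bq$ is within $n^C\theta^j$ of a trivial motion. By~\eqref{eq:sep} we would get $|s_{vw}-s_{vw'}|\lesssim\theta^j$, contrary to (d).
\end{proof}

\subsection{The Union Bound}
A \emph{certificate} for $(G,\bq)$ consists of an admissible level $\ell$, an integer $0\le\ell_0<\ell$, and disjoint vertex sets $Z,X,R$, with $U_{\ell_0}\subseteq Z$ and $\emptyset\ne R\subseteq U_{\ell-1}$, such that:
\begin{enumerate}
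\item[(C1)] $|X|\le B|R|$, and either $X=\emptyset$ or there is a $B$-pinned system $(X,F)$ with $F\subseteq E(H_\ell)$ and all pins in $Z$;
\item[(C2)] the witnesses at level $\ell$ of all vertices of $R$ lie in $X\cup Z$;
\item[(C3)] $\sum_{j\le\ell_0}|U_j|+(\ell-\ell_0)|Z|\le|R|/8$.
\end{enumerate}

\begin{proposition}\label{prop:nocert}
If $A$ is large enough, the probability that $\mathcal E$ holds and some pair $(G,\bq)$ as above has a certificate is $O(1/n)$.
\end{proposition}
\begin{proof}
The \emph{data} of a certificate are $\ell,\ell_0,U_1,\ldots,U_{\ell_0},Z,X,F,R$ and the witnesses of $R$. They do not include $G$. Put $r=|R|$. Conditions (C1) and (C2) force $Z\ne\emptyset$, so (C3) and Lemma~\ref{lem:torso}(a) give $\ell\le r$. By (C1) and (C3), the data can be written down with $O(r)$ elements of $[n]$. There are thus at most $n^{Cr}$ choices of data for each $r$.

Fix the data and condition on the locations of $X\cup Z$. We may assume that these locations satisfy~\eqref{eq:sep} and that $(X,F)$ satisfies~\eqref{eq:det}, since otherwise $\mathcal E$ fails. From these locations alone we build a list of approximations $\hat\bq$. For any $\bq$ having a certificate with the given data, some entry will satisfy
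\begin{equation}\label{eq:approx}
\|\hat\bq_v-\bq_v\|\le\theta^\ell\qquad\text{for all }v\in X\cup Z .
\end{equation}

\emph{Values on $Z$.} Let $0\le j\le\ell_0$, and suppose that $\bq$ is known on $U_j$ to within $\theta^j$. By Lemma~\ref{lem:torso}(c) and~\eqref{eq:sep}, each $\bq_v$ with $v\in Z$ lies within $n^C\theta^j$ of one of at most $n^2$ known points. For $j=0$ this is true because $\|\bq_v\|\le1$. For $j'>j$, specifying $\bq_v$ to within $\theta^{j'}$ therefore takes at most
\[
n^C\theta^{-3(j'-j)}\le\theta^{-4(j'-j)}
\]
choices. Apply this with $j'=j+1$ to $U_1,\ldots,U_{\ell_0}$ in turn, and then with $(j,j')=(\ell_0,\ell)$ to $Z$. By (C3), this gives at most $\theta^{-r/2}$ candidates on $Z$.

\emph{Values on $X$.} Given the correct candidate on $Z$, Lemma~\ref{lem:torso}(b) places $M_{X,F}\bq_X$ within $n^C\theta^\ell$ of a known vector. So $\bq_X$ lies in a known ellipsoid with semiaxes $n^C\theta^\ell/\sigma_i$, where the $\sigma_i\le\sqrt{2B}$ are the singular values of $M_{X,F}$. This ellipsoid is covered by at most
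\[
\prod_{i=1}^{3|X|}\Big(1+\frac{n^C}{\sigma_i}\Big)\le\frac{n^{C|X|}}{\prod_i\sigma_i}\le n^{Cr}
\]
balls of radius $\theta^\ell$. The complete list thus has at most $n^{Cr}\theta^{-r/2}$ entries.

\emph{Locations of $R$.} Let $\hat\bq$ satisfy~\eqref{eq:approx}, and let $v\in R$ have witnesses $w,w'$. By the definition of the stretches,
\[
\bq_w-\bq_{w'}=(s_{vw'}-s_{vw})(\bt_v-\bt_w)+s_{vw'}(\bt_w-\bt_{w'})+\br_{vw'}-\br_{vw}.
\]
Choose, by a fixed rule, a unit vector $\nu$ orthogonal to both $\bt_w-\bt_{w'}$ and $\hat\bq_w-\hat\bq_{w'}$. Taking the inner product with $\nu$ and using Lemma~\ref{lem:torso}(b),(d), we obtain
\[
|\nu^T(\bt_v-\bt_w)|\lesssim\theta .
\]
So $\bt_v$ lies in a slab of width $n^C\theta$ that is determined by the list entry and the conditioned locations. The locations of $R$ are independent of these and of each other, and their densities are at most $n^a$. For each entry, they all fall in their slabs with probability at most $(n^C\theta)^r$.

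Summing over entries, data and $r$ bounds the probability by $\sum_{r\ge1}(n^C\theta^{1/2})^r$. This is $O(1/n)$ when $A$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Assume that $\mathcal E$ holds and that no certificate exists, and take $G$ and $\bq$ as above. We may assume that level $1$ is admissible, since otherwise $\lambda(G)>n^{-2A}$. Thus $U_1\ne\emptyset$. It suffices to find a level $\ell\le C\log n/\log k$ that is not admissible, because then $\lambda(G)>n^{-2A\ell}$. Let $k_0$ be a large absolute constant.

\medskip\noindent\emph{Case $5\le k<k_0$.} Let $\ell\ge2$ be least such that $|U_{\ell-1}|\ge(1-\delta)|U_\ell|$, and put $u=|U_\ell|$. Then
\begin{equation}\label{eq:profile}
|U_j|\le(1-\delta)^{\ell-1-j}u\qquad(j<\ell),
\end{equation}
and hence $\ell\le C\log n$. Suppose that $\ell$ is admissible.

By Lemmas~\ref{lem:torso}(a) and~\ref{lem:count}, $H_\ell$ is rigid. Since $U_{\ell-1}\ne\emptyset$, Lemma~\ref{lem:torso}(e) gives $u>B\ge K$. In particular $H_\ell$ is $5$-connected. Lemma~\ref{lem:remove} applies with $S=U_{\ell-1}$ and yields a set $R'$. Let $F'$ be a spanning rigid subgraph of $H_\ell-R'$ with at most $3u$ edges.

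Put $\ell_0=\max(\ell-1-g,0)$. Let $Z$ consist of $U_{\ell_0}$, the vertices of degree greater than $B$ in $F'$, and any two vertices of $F'$. Put $X=V(F')\setminus Z$ and $R=R'\setminus U_{\ell_0}$. By~\eqref{eq:profile} and $u>B$,
\[
|Z|\le(1-\delta)^gu+\frac{6u}B+2\le\Big((1-\delta)^g+\frac8B\Big)u .
\]
By~\eqref{eq:profile} and~\eqref{eq:constants}, the left side of (C3) is at most $\beta u/16$. In particular $|R|\ge\beta u/2$, so (C3) holds and $|X|\le u\le B|R|$. Since $F'$ is rigid and two of its vertices lie in $Z$, its edges meeting $X$ form a $B$-pinned system whenever $X\ne\emptyset$. This gives (C1). The witnesses of $R$ lie in $V(F')\subseteq X\cup Z$, which is (C2). We have found a certificate, a contradiction.

\medskip\noindent\emph{Case $k\ge k_0$.} Put $\eta=k^{-1/4}$, and let $\ell\ge2$ be least such that $|U_{\ell-1}|\ge\eta|U_\ell|$. Then $\ell\le2+4\log n/\log k$. Suppose that $\ell$ is admissible, and this time put $u=|U_{\ell-1}|$.

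A triangle is rigid, so $H_\ell$ is not complete by Lemma~\ref{lem:torso}(e). Its minimum degree is therefore at least $k$. Select each of its vertices independently with probability $\eta^2$, and then add every vertex with fewer than two selected neighbors. For large $k$, the expected size of the resulting set is at most $2\eta^2|U_\ell|$. Hence there is a set $Z_0$ with $|Z_0|\le2\eta u$ such that every other vertex of $H_\ell$ has two neighbors in $Z_0$.

Put $\ell_0=\ell-2$ and $Z=Z_0\cup U_{\ell_0}$. By the minimality of $\ell$, we have $|Z|\le3\eta u$, and the left side of (C3) is at most $8\eta u$. Join each vertex of $U_{\ell-1}\setminus Z$ to those of its witnesses that lie in this set. The resulting graph has average degree at most $4$, so it has an independent set $R$ with $|R|\ge(1-3\eta)u/5\ge u/10$. Condition (C3) holds once $\eta\le1/640$.

Let $X$ be the set of witnesses of $R$ outside $Z$, so that (C2) holds and $|X|\le2|R|$. Let $F$ contain two edges of $H_\ell$ from each vertex of $X$ to $Z_0$. These two edges are generically not parallel, so (C1) holds. Again we have found a certificate, a contradiction. \qed

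\section{Ill-Conditioned Formations}\label{sec:examples}
In \S\ref{sec:tree} and \S\ref{sec:ring} the locations are uniform in the unit ball, and $\eta=n^{-1/4}$.

\subsection{A Tree of Levers}\label{sec:tree}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Apply a Chernoff bound to the cubes of a grid of mesh $\eta/2$. With high probability, every ball of radius $\eta$ whose center has norm at most $1/2$ contains at least $3n^{1/8}$ locations.

We build a complete $k$-ary tree of depth $\tau=\lfloor\log n/(8\log k)\rfloor\ge1$, together with a vector $\bq$. The root is a location within $\eta$ of the origin, and $\bq$ is a unit vector there. Given an internal vertex $v$, let $\mathbf e_v$ be a unit vector of which $\bq_v$ is a multiple. Take as the children of $v$ any $k$ unused locations within $\eta$ of $\bt_v+\sqrt\eta\,\mathbf e_v$. This is possible because the tree has at most $2n^{1/8}$ vertices and stays within $o(1)$ of the origin. Every child $w$ satisfies
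\[
\|Q_{vw}\bq_v\|\le\sqrt\eta\,\|\bq_v\| .
\]
If $w$ is internal, put $\bq_w=Q_{vw}\bq_v$, so that the edge $vw$ has zero residual.

Put $\bq=\mathbf0$ on the leaves and on all vertices outside the tree, and join all these vertices by the $k$th power of a path. That power is $k$-connected. After fewer than $k$ vertices are deleted, each surviving internal vertex still has a child. So the whole graph is $k$-connected, and its degrees are at most $2k+1$.

Only the $k^\tau$ tree edges at the leaves can have nonzero residuals. Hence $\bq^TL^0\bq\le(k\eta)^\tau\le n^{-\tau/8}$. With high probability $\bq$ vanishes at two locations at least $1/2$ apart, and it has norm $1$ at the root, so $\dist(\bq,\mathcal T)\ge c$. The claim follows from $\tau\ge\log n/(16\log k)$.
\end{proof}

\subsection{A $4$-Connected Ring}\label{sec:ring}
Identify the map $h(\bx)=s\bx-\mathbf w$ with the vector $(\mathbf w,s)\in\R^4$. For a segment $e$ with ends $\bx,\by$, put
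\[
\Pi(e)=\operatorname{span}\{(\bx,1),(\by,1)\}.
\]
If $h-h'\in\Pi(e)$, then $h(\bx)-h'(\by)$ is parallel to $\bx-\by$. In general, for $\bx,\by$ in the unit ball, its component orthogonal to $\bx-\by$ has norm at most $2\|h-h'\|$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Fix four small balls $\Omega_1,\ldots,\Omega_4$ in the unit ball such that any four points, one from each, span a tetrahedron of volume at least $c$. With high probability each ball contains at least $cn$ locations. Cutting the balls into $O(n^{3/4})$ cells of diameter $\eta$, we can group all but $O(n^{3/4})$ of these locations into triples of diameter at most $\eta$.

Let $J=\lfloor c'n\rfloor$ for a small constant $c'$, and let $N=3(2J+1)$. For each $b\in\{1,\ldots,N\}$ take two unused triples, from $\Omega_1$ and $\Omega_2$ if $b$ is odd, and from $\Omega_3$ and $\Omega_4$ if $b$ is even. Match them to obtain three disjoint segments \emph{of type $b$}. Segments of the same type have planes $\Pi(e)$ within angle $O(\eta)$ of each other. Segments whose types have opposite parity have complementary planes, with angles bounded away from zero.

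\emph{The graph.} Split $\{1,\ldots,N\}$ into three intervals $[p-J,p+J]$. For each $b$ in such an interval, let $e_b$ be a segment of type $b$. Let $e_b'$ be a segment of type $b$ if $b\ge p$, and of type $b+1$ if $b<p$. No type is needed more than three times, so all these segments can be taken distinct. Distribute their ends among sets $V_b$, with indices modulo $N$, so that $e_b$ joins $V_{b-1}$ to $V_b$ and $e_b'$ joins $V_{b-1}$ to $V_{b+1}$. Each $V_b$ receives four vertices, and we make it a clique.

Contracting the cliques gives the square of a cycle, which is $4$-edge-connected. Deleting three vertices removes at most three segments and leaves every clique nonempty. So the graph is $4$-connected. List the unused locations after the four vertices of $V_N$, and join each to the four vertices before it. This preserves $4$-connectivity and keeps all degrees at most $8$.

\emph{The motion.} For each of the three centers $p$, take any $g_p\in\Pi(e_p)$. Let $p\le b<p+J$. Since $\R^4=\Pi(e_{b+1})\oplus\Pi(e_b')$, there is a unique $g_{b+1}\in\Pi(e_{b+1})$ with
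\begin{equation}\label{eq:transfer}
g_b+g_{b+1}\in\Pi(e_b').
\end{equation}
The vector $g_b$ is within $C\eta\|g_b\|$ of $\Pi(e_b')$, so $\|g_{b+1}\|\le C\eta\|g_b\|$. In the same way, for $p-J\le b<p$, condition~\eqref{eq:transfer} determines $g_b\in\Pi(e_b)$ from $g_{b+1}$, and $\|g_b\|\le C\eta\|g_{b+1}\|$.

The three vectors $g_p$ range over a space of dimension six. We can therefore impose the four linear conditions $\sum_bg_b=0$ and normalize so that $\max_p\|g_p\|=1$. There are then maps $h_b$, with indices modulo $N$, such that $h_b-h_{b-1}=g_b$. Put $\bq_i=h_b(\bt_i)$ for $i\in V_b$, and use $h_N$ on the appended vertices.

All residuals vanish except on the three edges $e'_{p+J}$, where they are at most $4(C\eta)^J$. For some center $p$ we have $\|h_p-h_{p-1}\|=1$. Each of $V_{p-1}$ and $V_p$ contains points from two different balls $\Omega_i$, so no single trivial motion is close to $\bq$ on both sets. Thus $\dist(\bq,\mathcal T)\ge c$, and $\lambda(G)\le C(C\eta)^{2J}\le\exp(-cn\log n)$.
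\end{proof}

\subsection{The Randomized Rigidity Test}
Let $n=2N$, and let $G_n$ have vertices $\bx_0,\ldots,\bx_N,\by_2,\ldots,\by_N$, which we identify with their locations. Its edges are $\bx_0\bx_1$ and, for $2\le j\le N$, the edges of the path $\bx_{j-1},\by_j,\bx_j,\bx_{j-2}$. The three edge vectors of each path are generically independent. So any values of $\bq$ at $\bx_0,\bx_1$ extend uniquely with zero residuals on all the paths, and $G_n$ is rigid.

\begin{proposition}[A Fixed Ill-Conditioned Graph]\label{prop:strip}
Let the locations be independent standard Gaussians, and let $\omega_n\to\infty$. Then $\lambda(G_n)\le\exp(-\sqrt n/\omega_n)$ with high probability.
\end{proposition}
\begin{proof}
Let $\by_1$ be one more independent Gaussian point. Put $\bq(\bx_0)=\mathbf0$ and $\bq(\bx_1)=\by_1-\bx_0$, and extend as above. Then $\bq^TL^0\bq\le\|\by_1-\bx_0\|^2$. For every $j\ge1$ we can write
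\[
\bq(\bx_j)-\bq(\bx_{j-1})=\mu_j(\by_j-\bx_{j-1})+\mu_j'(\bx_j-\bx_{j-1}),\qquad\mu_1=1 .
\]
Let $D_j(\by)$ be the distance from $\by$ to the plane through $\bx_{j-1},\bx_j,\bx_{j+1}$. The vector $\bq(\bx_{j+1})-\bq(\bx_{j-1})$ is parallel to this plane, so
\[
\log|\mu_{j+1}|-\log|\mu_j|=\log D_j(\by_j)-\log D_j(\by_{j+1}).
\]
These increments are stationary and $2$-dependent, with mean zero and finite variance. Given the $\bx$'s, their partial sums regroup, apart from two end terms, into the independent nonconstant terms $\log D_j(\by_j)-\log D_{j-1}(\by_j)$. So the asymptotic variance is positive. By the invariance principle for stationary finitely dependent sequences~\cite{Bi}, $N^{-1/2}\max_j\log|\mu_j|$ converges in law to the maximum of a nondegenerate Brownian motion on $[0,1]$. This maximum is positive almost surely.

With high probability, every $\by_j$ is at distance at least $1/N$ from the line through $\bx_{j-1}$ and $\bx_j$. The residual of that pair is then at least $|\mu_j|/N$. Hence $\dist(\bq,\mathcal T)\ge\max_j|\mu_j|/(2N)$, and the claim follows from~\eqref{eq:lambda}.
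\end{proof}

\begin{remark}
The test of~\cite[Appendix A]{OSB} is correct in exact arithmetic with tolerance zero, and its authors state its correctness up to precision errors. The results above quantify this qualification for Gaussian samples. With any tolerance $\exp(-o(\sqrt n))$, the test declares the rigid graph $G_n$ flexible with high probability. On $5$-connected graphs, a tolerance of $\exp(-C\log^2n)$ gives the right answer with high probability.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}
For uniform random locations in the unit ball of $\R^3$, the worst case over $k$-connected graphs has three regimes. For $k\le3$ the lines need not determine the locations. For $k=4$ they do, but the eigenvalue can be $\exp(-cn\log n)$. For $5\le k\le n^{1/8}$ the smallest possible eigenvalue is $\exp(-\Theta(\log^2n/\log k))$. These are asymptotic statements, and our constants are far too large for numerical use.

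The examples in Theorem~\ref{thm:sharp} are fitted to the locations. We do not know whether a $5$-connected graph fixed in advance has an inverse polynomial eigenvalue with high probability, or how badly conditioned a fixed $4$-connected graph can be. The slab argument in Proposition~\ref{prop:nocert} uses the third dimension, so the planar problem needs a different test. Distance constraints are also left open.

\appendix
\section{Proof of Lemma~\ref{lem:det}}\label{app:det}
Fix a $B$-pinned system $(X,F)$ with $f=|X|$ and pin set $Z$. Condition on the locations of the pins, and assume that they satisfy~\eqref{eq:sep}. We will bound the determinant from below by a polynomial in the free locations that has a large coefficient for every such placement of the pins. This avoids any dependence on the degrees of the pins.

\medskip\noindent\emph{Step 1: a placement with a large normalized minor.}
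As in Whiteley's work~\cite{Wh}, we choose the normals to the edges first and then solve for the locations. At a generic placement, choose $3f$ linear forms
\begin{equation}\label{eq:forms}
\bq\longmapsto\nu_e^T(\bq_i-\bq_j),\qquad\nu_e\perp\bt_i-\bt_j,
\end{equation}
that are independent as forms in $\bq_X$. Here $e$ runs over a multiset of edges $ij$ of $F$. The forms remain independent as forms in all of $\bq$, and they vanish on trivial motions. So every vertex set $Y$ with $|Y|\ge2$ spans at most $3|Y|-4$ of them. In particular, each edge is used at most twice.

Now let $\nu=(\nu_e)\in\R^{9f}$ vary freely, and let $\Delta(\nu)$ be the determinant of the forms~\eqref{eq:forms} in $\bq_X$. It is a nonzero multilinear function of the $\nu_e$ with integer coefficients. Hence $|\Delta(\nu^0)|\ge1$ for some $\nu^0$ consisting of coordinate vectors. For $\nu$ near $\nu^0$, the system
\[
\nu_e^T(\by_i-\by_j)=0\ \text{ for all }e,\qquad\by_i=\bt_i\ \text{ for }i\in Z,
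\]
has a unique solution, which is continuous in $\nu$. At $\nu^0$ each equation equates one coordinate of two points. By uniqueness, every coordinate of a free point then equals a coordinate of a pin. So $\|\by_i\|\le2$ for $\nu$ near $\nu^0$.

We claim that the points $\by_i$, $i\in X\cup Z$, are distinct for almost every such $\nu$. Consider a pattern of coincidences, that is, a partition of $X\cup Z$ into classes $Y$, not all singletons, each containing at most one pin. The number of classes without a pin is $f'=f-\sum_Y(|Y|-1)$. The number of forms joining different classes is at least
\[
3f-\sum_{|Y|\ge2}(3|Y|-4)\ge3f'+1 .
\]
Placements with exactly this pattern have $3f'$ parameters. For each of them, every form joining different classes restricts its own $\nu_e$ to a plane. The solutions $(\by,\nu)$ with this pattern thus form a manifold of dimension at most $9f-1$, whose projection to $\R^{9f}$ has measure zero. This proves the claim.

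After rescaling the $\nu_e$, we have unit vectors $\nu_e$ with $|\Delta(\nu)|\ge1/2$ and a solution $\by$ consisting of distinct points of norm at most $2$. Put $l_e=\|\by_i-\by_j\|$, and choose unit vectors $\mathbf m_e$ with $\mathbf m_e\times(\by_i-\by_j)=l_e\nu_e$. For a variable placement $\bx$ that agrees with $\bt$ on the pins, let $P(\bx)$ be the determinant in $\bq_X$ of the forms
\[
\bq\longmapsto\big(\mathbf m_e\times(\bx_i-\bx_j)\big)^T(\bq_i-\bq_j).
\]
This is a polynomial in the $3f$ free coordinates. Its total degree is at most $3f$, and its degree in each variable is at most $2B$. Moreover,
\begin{equation}\label{eq:P}
|P(\by)|\ge\frac12\prod_el_e,\qquad\det\big(M_{X,F}^TM_{X,F}\big)\ge8^{-3f}P(\bt)^2 .
\end{equation}
For the second inequality, note that at $\bx=\bt$ each form has absolute value at most $2\|Q_{ij}(\bq_i-\bq_j)\|$, and each edge is used at most twice.

\medskip\noindent\emph{Step 2: a large coefficient.}
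The lengths $l_e$ may be extremely small. We cancel them by using coordinates along a spanning tree, in the manner of Hepp's sectors~\cite{He}. In the complete graph on $X\cup Z$ with lengths $\|\by_i-\by_j\|$, merge all pins into one vertex and take a minimum spanning tree. The differences $\bz_1,\ldots,\bz_f$ of $\bx$ along its edges are affine coordinates for the free locations.

Call $e=ij$ \emph{short} if $l_e<\rho/n$. By minimality, the tree path between the ends of $e$ uses only edges of length at most $l_e$. Suppose that $e$ is short and that the cycle formed by $e$ and this path visits the merged vertex. It must enter and leave at the same pin, since otherwise two pins would be within $nl_e<\rho$ of each other. So for short $e$, the vector $\bx_i-\bx_j$ is a signed sum of tree differences, each of length at most $l_e$ at $\bx=\by$.

Expand $P$ in the coordinates of the $\bz$'s. Each monomial is a product of one factor from each row. At $\by$, the factor from a short row has absolute value at most $l_e$. The factor from any other row is $1$ or a coordinate, so its absolute value is at most $4\le(4n/\rho)l_e$. By~\eqref{eq:P}, the absolute values of the coefficients therefore sum to at least $\frac12(\rho/4n)^{3f}$.

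Each free coordinate of $\bx$ is a coordinate of a pin plus a signed sum of at most $f<n$ coordinates of the $\bz$'s. Passing from $\bx$ to $\bz$ thus multiplies the sum of the absolute values of the coefficients by at most $n^{3f}$. There are at most $\binom{6f}{3f}\le64^f$ monomials. Hence some coefficient of $P$ in the original coordinates has absolute value at least $n^{-Cf}$.

\medskip\noindent\emph{Step 3: a negative moment.}
Put $\gamma=1/(4B)$. If a polynomial $\varphi$ in one variable has degree at most $2B$ and has a coefficient $c_*\ne0$, then
\begin{equation}\label{eq:onevar}
\int_{-1}^1|\varphi(x)|^{-\gamma}\,dx\le C_B\,|c_*|^{-\gamma}.
\end{equation}
Indeed, write $\varphi=c_0\prod_j(x-\xi_j)$. Then $|c_*|\le2^{2B}|c_0|\prod_j\max(1,|\xi_j|)$. The integral of $(|x-\xi|/\max(1,|\xi|))^{-1/2}$ over $[-1,1]$ is bounded uniformly in $\xi\in\mathbb C$, so H\"older's inequality gives~\eqref{eq:onevar}.

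Apply~\eqref{eq:onevar} to the $3f$ variables in turn, following the exponents of the monomial found in Step 2. The joint density of the free locations is at most $n^{af}$, so
\[
\mathbb E\,|P(\bt)|^{-\gamma}\le n^{Cf}.
\]
By Markov's inequality and~\eqref{eq:P}, the bound~\eqref{eq:det} with a sufficiently large constant fails with conditional probability at most $n^{-(B+2)f}$. There are at most $n^{(B+1)f}$ systems with $|X|=f$. Summing over them and over $f$, and adding the probability that~\eqref{eq:sep} fails, proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:remove}}\label{app:remove}
A $5$-connected graph on $u$ vertices has a $5$-connected spanning subgraph with at most $5u$ edges~\cite{NI}. Replace $H$ by such a subgraph together with the edges from the vertices of $S$ to their witnesses. The hypotheses still hold, and there are now at most $7u$ edges. If $\delta\le1/6$, the set $S_0$ of vertices of $S$ with degree at most $28$ has at least $u/3$ elements.

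\medskip\noindent\emph{Step 1: choosing vertices to delete.}
Declare the following pairs of distinct vertices to be in \emph{conflict}.
\begin{enumerate}
\item[(a)] Adjacent vertices are in conflict.
\item[(b)] For each vertex, fix five of its neighbors. Any two of the five are in conflict.
\item[(c)] Let $v\in S_0$ and $\emptyset\ne Y\subseteq N(v)$. Since $H$ is $5$-connected and $u>33$, we have $|N(Y)|\ge5$. Fix four vertices of $N(Y)\setminus\{v\}$. Then $v$ is in conflict with these four, and with their witnesses other than $v$.
\end{enumerate}
The number of conflicts is $O(u)$, with an absolute constant. By Tur\'an's theorem, there is a conflict-free set $R_0\subseteq S_0$ with $|R_0|\ge2\beta u$, for an absolute constant $\beta\in(0,1/2)$. Put $\delta=\beta/8$ and $K=33+\lceil8/\beta\rceil$.

\medskip\noindent\emph{Step 2: counting loose blocks.}
By (b), the graph $H'=H-R_0$ has minimum degree at least $4$. We claim that every loose block $W$ of $H'$ has more than $K$ vertices or has a private vertex outside $S$.

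Suppose not. All neighbors in $H'$ of a private vertex of $W$ lie in $W$, and $W$ induces a rigid subgraph with at most $K$ vertices. So every private vertex of $W$ has a witness in $R_0$. Let $v$ be one such witness, and let $Y\ne\emptyset$ be the set of private vertices of $W$ adjacent to $v$.

Let $x$ be one of the four vertices fixed in (c) for $v$ and $Y$. It is in conflict with $v$, so $x\notin R_0$. It has a neighbor in $Y$, so $x\in W$. If $x$ were private, it would not be adjacent to $v$, because $x\notin Y$. It would then have a witness in $R_0\setminus\{v\}$, contrary to (c). So all four vertices are shared, and $W$ is not loose. This proves the claim.

Distinct blocks have disjoint sets of private vertices. Hence there are at most $u/(K-3)+\delta u$ loose blocks, and Lemma~\ref{lem:count} gives $\df(H')\le\beta u$.

\medskip\noindent\emph{Step 3: restoring rigidity.}
Return the vertices of $R_0$ to $H'$ one at a time. By (a), each brings a fixed set of edges, all ending in $H'$. Since $H$ is rigid by Lemma~\ref{lem:count}, the increments of the rank sum to $3|R_0|+\df(H')$. We can therefore choose a set $R_1\subseteq R_0$ of at most $\df(H')$ vertices whose increments sum to at least $3|R_1|+\df(H')$. By submodularity of the rank, these increments do not decrease when the other vertices of $R_0$ are left out. So returning only $R_1$ already gives a rigid graph.

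Put $R=R_0\setminus R_1$. Then $|R|\ge\beta u$ and $H-R$ is rigid. By (a), no witness of a vertex of $R$ lies in $R$. \qed

\end{document}
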